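# The Optimal Coordinate-wise Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method of Lei, Zhong and Dhillon saves work by updating only the coordinates that would change most. We determine exactly how much this idea can save on spiked Wigner matrices, the instances used to prove that the Lanczos method is optimal. We find the best convergence rate per unit of work among all methods that multiply the matrix by $n^{o(1)}$ adaptively chosen sparse vectors, and we attain it with a greedy threshold rule. For every eigengap, the new method asymptotically needs less than one sixth of the arithmetic of Lanczos. The speedup tends to exactly 6 as the gap closes and is unbounded as the gap grows. Greediness is necessary: for the best update schedule fixed in advance, the small-gap limit is 2. We also find the optimal rate for Gaussian linear systems, where the limits relative to conjugate gradients are the same. The proofs show that every coordinate-wise method must track $n$ Brownian motions from occasional samples.

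## 1 Introduction

The dominant eigenvector of a large symmetric matrix $A\in\mathbb R^{n\times n}$ is usually computed from products with $A$. The power method and the Lanczos method [6] both work this way, and each of their iterations uses every column. Up to a constant factor, Lanczos needs the fewest such products [19], and so does the conjugate gradient method (CG) for positive definite systems [5].

Lei, Zhong and Dhillon [9] proposed a cheaper step. Their coordinate-wise power method (CPM) changes the iterate by a vector $u$ supported on the $k$ coordinates with the largest pending change. It then refreshes the product through
$$A(x+u)=Ax+Au,$$
which uses only $k$ columns. They observed large speedups, sometimes over Lanczos as well. Their guarantee for CPM assumes that the selected coordinates carry enough of the pending change at every iteration, and they left the analysis for linear systems open. We answer two questions raised by their work.

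*The first question: how fast can a coordinate-wise method be?* We measure work in *passes*, where one pass is $n$ column operations. For a Wigner matrix with a spike of strength $\theta>1$, Lanczos takes $(1+o(1))\log n/\log\theta^2$ passes. We prove that the optimum over coordinate-wise methods is $(1+o(1))\log n/\rho(\theta^2)$, where
$$\rho(r)=2r\,|\Phi^{-1}(r)|,\qquad \Phi(x)=2\int_0^1\!\!\int_0^y e^{x(y^2-z^2)}\,dz\,dy. \tag{1}$$
Here $\Phi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\rho(r)>6\log r$ for every $r>1$. The lower bound allows arbitrary selection rules, update values, memory and side computation. For linear systems, the optimal rate is $\rho(\theta^{-2})$.

*The second question: how much of the speedup is due to greediness?* We also find the optimal rate when the coordinates are scheduled in advance, as in cyclic and randomized methods. As the gap closes, the optimal rates of full products, fixed schedules and adaptive selection approach the ratio $1:2:6$. For eigenvectors with large gaps, adaptive selection beats every fixed schedule by an unbounded factor.

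*Relation to earlier work.* Later coordinate-wise eigenvalue methods [10, 21], and the analyses of greedy selection in [2, 16], give upper bounds for particular algorithms. The lower bounds in [5, 19] charge the same price for sparse and dense vectors. The closest work is by Rossetti, Nazer and Reeves [18]. They derive state evolution for approximate message passing with prescribed partial updates, and they observe that round-robin updates can be more efficient than full ones. To our knowledge, no earlier work gives the optimal rate under adaptive selection or separates it from all fixed schedules. From the message passing literature we borrow Gaussian conditioning [3], orthogonalization of queries [15] and iterates with martingale increments [14].

*Relation to optimal sampling.* Åström and Bernhardsson [1] showed that threshold sampling of a Brownian motion has one third of the error of periodic sampling. Optimal thresholds for Ornstein–Uhlenbeck processes are studied in [7, 17], and our Lemma A.2 adapts the rearrangement argument of [8, 12]. Our contribution is to prove that this scalar problem gives the exact cost of the two matrix problems.

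Section 2 describes the model and the method. Section 3 explains the connection to tracking. Section 4 states the optimal rates, and Section 5 compares them with the alternatives. The proofs are in Appendix A.

## 2 Threshold Coordinate-wise Method

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x^Ty/n$ and $\|x\|^2=\langle x,x\rangle$. For coefficient vectors, $|\cdot|$ is the ordinary Euclidean norm. Let $W$ be a GOE matrix: it is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. Fix a known $\theta>1$, and put $\lambda=\theta+1/\theta$. We study two problems, with $v,b\sim N(0,I_n)$ independent of $W$.

**(E) Dominant eigenvector.** Here $A=W+\theta vv^T/n$ and $v$ is hidden. Let $v_1$ be the top eigenvector, with $\|v_1\|=1$. An output $x$ with $\|x\|=1$ succeeds if $\langle x,v_1\rangle^2\ge1-\varepsilon$. It is known [4] that, in probability,
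$$\lambda_1(A)\to\lambda,\qquad \max_{i\ge2}|\lambda_i(A)|\to2,\qquad \langle v,v_1\rangle^2\to1-\theta^{-2}. \tag{2}$$

**(S) Linear system.** Here $A=\lambda I-W$, the vector $b$ is given, and $x^*=A^{-1}b$. An output succeeds if $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$. The condition number tends to $\kappa=(\theta+1)^2/(\theta-1)^2$.

To treat both together, set
$$r=\theta^2\ \text{ in (E)},\qquad r=\theta^{-2}\ \text{ in (S)},\qquad p=1-1/r.$$

A *coordinate-wise method* accesses $A$ in at most $T$ rounds. In round $t$ it chooses $u_t\in\mathbb R^n$ by any randomized measurable rule based on what it has seen, and it receives $Au_t$. Its *cost* is $\sum_t\mathrm{nnz}(u_t)/n$ passes. CPM, Lanczos and CG are all of this form. Some bound on $T$ is necessary for a lower bound, since $n$ single-column queries reveal $A$ in one pass.

Let $V_t=\mathrm{span}(u_1,\dots,u_t)$, let $P_t$ be the projection onto $V_t$, and let $q_1,q_2,\dots$ be the Gram–Schmidt vectors, with $\|q_t\|=1$. The product $Aq_t$ is available by linearity. After round $t$ we draw a fresh $\zeta_t\sim N(0,I_n)$ and form
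$$y_t=\pm P_t^\perp Aq_t+P_t\zeta_t, \tag{3}$$
with the plus sign in (E) and the minus sign in (S). If $u_t\in V_{t-1}$, we set $q_t=0$ and $y_t=\zeta_t$.

Algorithm 1 uses the vectors $y_t$ as the increments of a path $B$. It updates a coordinate when that coordinate has drifted too far from the path. The deterministic numbers $z_t,D_t,\omega_t,\bar s_t$ are defined in Section 2.1.

---
**Algorithm 1** One threshold stage

1. **Input:** a vector $y_0$, a number of rounds $M$, and parameters $c,\Delta,J$.
2. Set $x_0=0$, $B(0)=0$ and $B(\bar s_0)=\sqrt r\,y_0$. Draw independent phases $j_1,\dots,j_n$ uniformly from $\{1,\dots,J\}$.
3. **For** $t=1,\dots,M$:
   - Sample $B(z_{t-1})$ from the Brownian bridge between the nearest known values of $B$, independently in each coordinate.
   - Let $\Omega_t=\{i:\ t\le j_i\ \text{ or }\ |B_i(z_{t-1})-x_{t-1,i}|>c\sqrt{D_{t-1}}\}$.
   - Let $u_t$ equal $B(z_{t-1})-x_{t-1}$ on $\Omega_t$ and zero elsewhere. Set $x_t=x_{t-1}+u_t$.
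   - Compute $Au_t$. Form $y_t$ by (3), orthogonalizing against all earlier queries, including those made before this stage.
   - Set $B(\bar s_t)=B(\bar s_{t-1})+\sqrt r\,\omega_ty_t$.
4. **Output:** $x_M$ and $y_M$.

---

For (S), we run one stage with $y_0=b$ and return $x_M$. For (E), we chain stages together.

---
**Algorithm 2** Threshold coordinate-wise power method

1. **Input:** the parameters of Algorithm 1 and a small $\nu>0$.
2. Draw $y_0\sim N(0,I_n)$ and run $\lceil\sqrt{\log n}\rceil$ rounds with $u_t=y_{t-1}$.
3. Run $\lfloor(1-6\nu)\log n/\log\omega_M^2\rfloor$ stages of Algorithm 1. Each starts from the most recent vector $y$.
4. Run $O(\nu\log n)$ ordinary power iterations from the most recent vector $q$.
5. **Output:** the last iterate.

---

Apart from its products with $A$, Algorithm 2 uses $O(n\log^2n)$ operations and stores $O(\log n)$ vectors. This overhead is negligible compared with one pass.

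### 2.1 Coordinate Selection Strategy

After $J$ initial rounds, Algorithm 1 selects the coordinates with the largest pending change, as CPM does. The phases only keep the coordinates from starting in step.

Define $D_t=re^{pt\Delta}$, and define the increasing times $z_t$ by $1+pz_t=D_t$, so that $z_0=r$. Apply the selection rule to one standard Brownian motion $B$, with an independent uniform phase $j$ and with $x_0=0$:
$$U_t=(B(z_{t-1})-x_{t-1})\,\mathbf 1\big\{t\le j\ \text{ or }\ |B(z_{t-1})-x_{t-1}|>c\sqrt{D_{t-1}}\big\},\qquad x_t=x_{t-1}+U_t.$$
Put $\omega_0=1$, $\omega_t=(\mathbb EU_t^2)^{1/2}$ and $\bar s_t=r\sum_{i=0}^t\omega_i^2$.

**Lemma 2.1.** *For every $\delta>0$ there are $c,\Delta,J$ and constants $C,c_0>0$ such that, for all $t\ge1$:*

1. *$\mathbb EU_t=0$, $\mathbb EU_tU_i=0$ for $i\ne t$, and $\mathbb EU_tB(z)=\omega_t^2$ for $z\ge z_{t-1}$.*
2. *$z_t\le\bar s_t$.*
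3. *The expected number of updates in the first $t$ rounds is at most $(1+\delta)|p|\Delta t/\rho(r)+C$.*
4. *$\omega_t^2\ge c_0D_t$.*

By item 2 and $z_0=\bar s_0$, the interpolation in Algorithm 1 is well defined. The lemma is proved in Appendix A.1.

## 3 Tracking Interpretation

A Brownian path underlies every coordinate-wise method, whether or not the method constructs it. For an arbitrary method, define
$$g_t=P_t^\perp Wq_t+P_t\zeta_t\qquad(g_t=\zeta_t\text{ if }q_t=0).$$
In (S), let $g_0=b$, $a_0=1$ and $a_t=\langle q_t,x^*\rangle$. In (E), let $g_0$ be a standard Gaussian vector independent of the input, and let $a_0=0$ and $a_t=\langle q_t,v\rangle$.

Let $\mathcal F_t$ be generated by $g_0$, by $v$ in (E), by $Wq_j$ and $\zeta_j$ for $j\le t$, and by the method's random draws before it submits $u_{t+1}$. By Gaussian conditioning [3, 19], given $\mathcal F_t$, the matrix $P_t^\perp WP_t^\perp$ has the law of $P_t^\perp W'P_t^\perp$ for an independent GOE matrix $W'$. Hence $u_t$ is $\mathcal F_{t-1}$-measurable, while $g_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Set
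$$h_t=\sqrt r\sum_{j=0}^ta_jg_j,\qquad s_t=r\sum_{j=0}^ta_j^2,\qquad D(s)=a_0^2+ps.$$

**Lemma 3.1.** *For any method with $T=o(n)$,*
$$a_t=\langle q_t,h_{t-1}\rangle+e_t\qquad(1\le t\le T), \tag{4}$$
*where $|e|=O_P(\sqrt{T/n})$ in (E) and $|e|=o_P(1)$ in (S). Moreover, uniformly in $t$,*
$$\mathrm{dist}(h_t,V_t)^2\le D(s_t)+O_P\big(s_t\sqrt{T/n}+|e|\sqrt{s_t}\big), \tag{5}$$
$$\sqrt{s_t/r-a_0^2}\le(1+o_P(1))\sqrt{s_{t-1}}+|e|. \tag{6}$$

The proof is in Appendix A.2. The clock $s_t$ measures progress, and $h_t$ behaves like a Brownian motion at time $s_t$. By (5), the clock can advance only while the span of the queries tracks this motion with mean squared error at most $D$.

This suggests the ratio $1:2:6$. For a small gap, $D$ varies slowly. To keep the error below $D$, simultaneous updates must occur every $D$ time units, and staggered updates every $2D$ units. Updates triggered at error $\pm\sqrt{6D}$ occur only every $6D$ units on average.

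### 3.1 The Scalar Problem

Divide a Brownian motion by $\sqrt{D(s)}$ and change time by $d\tau=ds/D(s)$. The result is a diffusion $X$ with generator $\mathcal L=\frac12\partial_x^2-\frac p2x\partial_x$. Its transition over time $\Delta$ is $x\mapsto\mu x+\sigma\xi$, where $\xi\sim N(0,1)$ and
$$\mu=e^{-p\Delta/2},\qquad \sigma=\sigma(\Delta),\qquad \sigma(\tau)^2=(1-e^{-p\tau})/p.$$

Start $X$ at zero, and stop it when it leaves $(-c,c)$. The function $\ell(x)=x^2\Phi(px^2/2)$ satisfies $\mathcal L\ell=1$, so the mean exit time is $\ell(c)$. Since $\mathcal Lx^2=1-px^2$, Dynkin's formula gives the average squared error before the exit:
$$m(c):=\frac{\mathbb E\int X^2\,d\tau}{\ell(c)}=\frac1p\Big(1-\frac1{\Phi(pc^2/2)}\Big).$$
This is strictly increasing in $c$. It equals 1 at the value $c_*$ for which $\Phi(pc_*^2/2)=r$. Writing $\ell_*=\ell(c_*)$, we obtain
$$|p|\,\ell_*=\rho(r). \tag{7}$$

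## 4 Convergence Analysis

The next lemma shows that no sequence of sparse queries tracks more cheaply than the threshold rule. It is uniform over the coefficients, because the overlaps $a_t$ are random and may depend on the entire matrix.

**Lemma 4.1.** *For every $\delta\in(0,1)$ there is $C=C(r,\delta)$ with the following property. Fix $0<s'<s''\le R$ with $D>0$ on $[s',s'']$. There is $\eta>0$ such that, for any method with $T=o(n)$, the following holds with probability $1-o(1)$ for all $\alpha\in\mathbb R^{T+1}$ and all $0\le t_0<t_1\le T$ simultaneously.*

*Write $h_t^\alpha=\sum_{j\le t}\alpha_jg_j$ and $s_t^\alpha=\sum_{j\le t}\alpha_j^2$. Suppose that $s^\alpha_{t_0}\le s'$, that $s''\le s^\alpha_{t_1}\le R$, and that*
$$\mathrm{dist}(h_t^\alpha,V_t)^2\le D(s_t^\alpha)+\eta\qquad(t_0<t\le t_1).$$
*Then rounds $t_0+1,\dots,t_1$ cost at least*
$$\frac{1-\delta}{\rho(r)}\left|\log\frac{D(s'')}{D(s')}\right|-C.$$

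The lemma is proved in Appendix A.3, and the two theorems below in Appendices A.4 and A.5. Throughout, $\theta$, $\varepsilon$ and $\delta$ are fixed as $n\to\infty$.

### 4.1 Optimal Rate for the Dominant Eigenvector

**Theorem 4.2.** *Consider problem (E), with $\theta>1$ and $\varepsilon,\delta\in(0,1)$.*

*(a) For suitable parameters, Algorithm 2 uses $O(\log n)$ rounds and, with probability $1-o(1)$, succeeds at cost at most*
$$(1+\delta)\frac{\log n}{\rho(\theta^2)}.$$

*(b) Every coordinate-wise method with $T=o(n)$ rounds has probability $o(1)$ of succeeding at cost at most*
$$(1-\delta)\frac{\log(n/T)}{\rho(\theta^2)}.$$

The bounds match when $T=n^{o(1)}$. This covers all block sizes $k=n^{1-o(1)}$, including the choice $k=n/20$ made in [9].

### 4.2 Optimal Rate for Linear Systems

**Theorem 4.3.** *Consider problem (S). For $\theta>1$ and $\delta\in(0,1)$ there is $C$ such that the following hold for every $\varepsilon\in(0,1/2)$.*

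*(a) For suitable parameters, with probability $1-o(1)$, Algorithm 1 succeeds at cost at most*
$$(1+\delta)\frac{\log(1/\varepsilon)}{\rho(\theta^{-2})}+C.$$

*(b) Every coordinate-wise method with $o(n)$ rounds has probability $o(1)$ of succeeding at cost at most*
$$(1-\delta)\frac{\log(1/\varepsilon)}{\rho(\theta^{-2})}-C.$$

Here the lower bound covers every block size $k$ that tends to infinity with $n$.

## 5 Comparison with Lanczos and Fixed Schedules

A *scheduled* method chooses sets $\Omega_1,\dots,\Omega_T$ independently of the input, possibly at random. It may then choose the values of $u_t$ on $\Omega_t$ adaptively, and it pays $|\Omega_t|/n$ in round $t$. A *full-product* method pays one pass per round. Define $\rho_0(r)=|z|$, where $z$ is the nonzero root of $z=r(1-e^{-z})$.

**Theorem 5.1.** *For scheduled methods, the upper and lower cost bounds of Theorems 4.2 and 4.3 hold with $\rho_0$ in place of $\rho$. The upper bounds are attained by a cyclic version of Algorithm 1. For full-product methods, the bounds hold with $|\log r|$ in place of $\rho(r)$, and Lanczos and CG attain them.*

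**Corollary 5.1.1.** *As $r\to1$, we have $\rho(r)/|\log r|\to6$ and $\rho_0(r)/|\log r|\to2$. For every $r>1$, we have $\rho(r)>6\log r$. As $r\to\infty$, we have $\rho(r)\sim2r\log r$ and $\rho_0(r)\sim r$.*

Both are proved in Appendix A.6. The table evaluates the three rates for (E) at $\theta^2=2$, where $\lambda_2/\lambda_1\approx0.94$.

| Class of methods | Optimal rate per pass | Rate at $\theta^2=2$ | Speedup as the gap closes |
|---|---|---|---|
| Full products | $\log\theta^2$ | 0.69 | 1 |
| Fixed schedules | $\rho_0(\theta^2)$ | 1.59 | 2 |
| Adaptive selection | $\rho(\theta^2)$ | 7.00 | 6 |

Our lower bounds are also worst-case lower bounds. For example, as $\kappa\to\infty$, no coordinate-wise method with $o(n)$ rounds improves the classical worst-case rate of CG by a factor larger than $6+o(1)$.

## 6 Conclusion

We have found the exact value of greedy coordinate selection for two basic Gaussian matrix problems. It is given by an optimal sampling problem, and a threshold rule attains it. The upper bounds are asymptotic, assume that $\theta$ is known, and are proved only for these ensembles. The lower bounds concern access to $A$ through sparse products, as in CPM. We do not know the best speedup over the Lanczos bound that can be guaranteed for every symmetric matrix.

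## A Appendix

### A.1 Proof of Lemma 2.1

*Item 1.* Reflecting the whole path shows that $\mathbb EU_t=0$. Next, on the event that round $t$ is an update, reflect the increments of $B$ after time $z_{t-1}$. This preserves the law of the path, the set of update rounds, and $U_t$. It negates $U_i$ for $i>t$, and it negates $B(z)-x_t$ for $z\ge z_{t-1}$. Thus $\mathbb EU_tU_i=0$ and $\mathbb EU_tB(z)=\mathbb EU_tx_t=\omega_t^2$.

*Items 2 and 3.* Put $X_t=(B(z_t)-x_t)/\sqrt{D_t}$. By item 1,
$$D_t\,\mathbb EX_t^2=z_t-(\bar s_t/r-1)=D_t-(\bar s_t-z_t)/r.$$
So item 2 is equivalent to $\mathbb EX_t^2\le1$.

For $1\le t\le j$, we have $X_t\sim N(0,\sigma^2)$. For $t\ge j$, the variable $X_t$ has the law of $\hat X_{t-j+1}$, where
$$\hat X_1=\sigma\xi_1,\qquad \hat X_{k+1}=\mu\hat X_k\mathbf 1\{|\hat X_k|\le c\}+\sigma\xi_{k+1}.$$
The transitions of this chain are Gaussian with bounded means, so Doeblin's condition holds. Hence $\mathbb P(|\hat X_k|>c)$ converges geometrically. So does $m_k=\mathbb E\hat X_k^2$, since it is the expectation of a bounded function of $\hat X_{k-1}$. Let $N$ be the first $k$ with $|\hat X_k|>c$. By the renewal–reward theorem, the two limits are
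$$\frac1{\mathbb EN}\qquad\text{and}\qquad m_\infty=\frac{\mathbb E\sum_{k\le N}\hat X_k^2}{\mathbb EN}\ge\sigma^2.$$

Up to step $N$, the chain is the diffusion $X$ sampled at multiples of $\Delta$. As $\Delta\to0$, the time $N\Delta$ converges almost surely to the exit time of $X$. It has uniform exponential tails, since the chance of an exit within two time units is bounded below on $[-c,c]$. By Wald's identity, $\mathbb E\hat X_N^2\le2\mu^2c^2+2\sigma^2\mathbb EN=O(1)$. Therefore $\Delta\mathbb EN\to\ell(c)$ and $m_\infty\to m(c)$.

Choose $c$ slightly below $c_*$, and then $\Delta$ small, so that $m_\infty<1$ and $\Delta\mathbb EN\ge\ell_*/(1+\delta)$. Averaging over the phase gives
$$\mathbb EX_t^2\le m_\infty+\frac1J\sum_{k\ge1}|m_k-m_\infty|,$$
which is at most 1 for large $J$. The expected number of updates is at most $t/\mathbb EN+O(1)$, so (7) gives item 3.

*Item 4.* For $t\ge2$, the variable $X_{t-1}$ has an independent summand $\sigma\xi$. Thus $\omega_t^2\ge c^2\,\mathbb P(|\sigma\xi|>c)\,D_{t-1}$. Also $\omega_1^2=r$. ∎

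### A.2 Proof of Lemma 3.1

Rounds with $q_t=0$ have $a_t=e_t=0$ and can be omitted. We use two consequences of the standard singular value bounds for Gaussian matrices [20].

- **(F1)** Uniformly in $\alpha$, $\|\sum_{j=0}^T\alpha_jg_j\|=(1+O_P(\sqrt{T/n}))|\alpha|$.
- **(F2)** The triangular matrix $(\langle q_j,g_t\rangle)_{1\le j\le t\le T}$ has operator norm $O_P(\sqrt{T/n})$. Indeed, given $\mathcal F_{t-1}$, its $t$-th column has independent $N(0,1/n)$ entries. Filling in the other triangle with independent entries can only increase the expected norm.

For $1\le j<t$, we have $\langle q_t,Wq_j\rangle=\langle q_t,g_j\rangle$. So, with $x=v$ in (E) and $x=x^*$ in (S),
$$\langle q_t,Wx\rangle=\langle g_t,P_t^\perp x\rangle+a_t\langle q_t,Wq_t\rangle+\sum_{1\le j<t}a_j\langle q_t,g_j\rangle. \tag{8}$$
Given $\mathcal F_{t-1}$, the number $\langle q_t,Wq_t\rangle$ is $N(0,2/n)$.

*Proof of (4) in (E).* Up to a constant, the log-density of $v$ given $A$ is $-\frac12v^Tv-\frac n4\|A-\theta vv^T/n\|_F^2$. Its gradient is $\varphi=\theta Wv-v$. Integration by parts gives
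$$\mathbb E[\varphi\varphi^T\mid A]=\mathbb E\big[I-\theta A+\theta^2(\|v\|^2I+2vv^T/n)\mid A\big].$$
Hence, for any $w$ with $\|w\|\le1$ that depends only on $A$ and independent randomness,
$$\mathbb E\langle w,\varphi\rangle^2\le\tfrac1n\big(1+\theta\,\mathbb E\|A\|_{\rm op}+3\theta^2\big)=O(1/n). \tag{9}$$
This applies to $w=q_t$. By (8),
$$e_t=\theta\langle g_t,P_t^\perp v\rangle+\theta a_t\langle q_t,Wq_t\rangle-\langle q_t,\varphi\rangle.$$
Each term has second moment $O(1/n)$, so $\mathbb E|e|^2=O(T/n)$.

*Proof of (4) in (S).* Let $P=P_T$, and let $G$ be the inverse of $\lambda I-P^\perp WP^\perp$ on $V_T^\perp$. Applying $P^\perp$ to $(\lambda I-W)x^*=b$ gives
$$P^\perp x^*=\theta GP^\perp h_T.$$
Given $\mathcal F_T$, the matrix $G$ is orthogonally invariant and has norm $O_P(1)$. By the semicircle law, its normalized trace tends to $1/\theta$. The span of $P^\perp g_0,\dots,P^\perp g_T$ is $\mathcal F_T$-measurable and has dimension $o(n)$. Concentration on the sphere and a net of size $9^{T+1}$ therefore show that the compression of $\theta G$ to this span is $I+o_P(1)$ in operator norm.

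Write $\approx$ when two sequences indexed by $t$ differ by $o_P(1)$ in Euclidean norm. Note that $|a|=O_P(1)$. By the preceding paragraph and (F1), $\langle g_t,P^\perp x^*\rangle\approx\langle g_t,P^\perp h_T\rangle$. Let $d=P(x^*-h_T)$. By (F2), $\langle q_t,d\rangle\approx e_t$, so $\|d\|=|e|+o_P(1)$. Using (F2) and (F1) again,
$$\langle g_t,P_t^\perp x^*\rangle\approx\langle g_t,x^*\rangle\approx\langle g_t,h_T\rangle+\langle g_t,d\rangle\approx a_t/\theta+\langle g_t,d\rangle.$$
Insert this into (8), whose left side equals $\lambda a_t-\langle q_t,b\rangle$. Since $\lambda-1/\theta=\theta$, we obtain $\theta e_t\approx\langle g_t,d\rangle$. Thus $\theta|e|\le(1+o_P(1))|e|+o_P(1)$. As $\theta>1$, this gives $|e|=o_P(1)$.

*Proof of (5) and (6).* By (4) and (F2), both $P_th_t$ and $P_th_{t-1}$ are close to $\sum_{j=1}^ta_jq_j$. The errors are at most $|e|+O_P(\sqrt{s_tT/n})$ and $|e|+O_P(\sqrt{s_{t-1}T/n})$, respectively. The vector $\sum_{j=1}^ta_jq_j$ has squared norm $s_t/r-a_0^2$. Now (F1) gives (6). It also gives (5), because $\mathrm{dist}(h_t,V_t)^2=\|h_t\|^2-\|P_th_t\|^2$. ∎

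The bound (9) also lets us pass between the spike and the eigenvector.

**Lemma A.1.** *In (E), suppose that $\|x\|=1$ and that $x$ depends only on $A$ and independent randomness. Then*
$$\langle x,v\rangle=\langle x,v_1\rangle\langle v_1,v\rangle+O_P(n^{-1/2}).$$

*Proof.* We have $\varphi=-\theta(\lambda I-A)v-\theta^2(\|v\|^2-1)v$. By (2), the event $\lambda_2(A)\le1+\lambda/2$ has probability $1-o(1)$. On this event, put $w=(\lambda I-A)^{-1}(x-\langle x,v_1\rangle v_1)$, with the inverse taken on $v_1^\perp$. Otherwise put $w=0$. Then $\|w\|=O(1)$. Apply (9), and use $\|v\|^2-1=O_P(n^{-1/2})$. ∎

### A.3 Proof of Lemma 4.1

Between two updates of a coordinate, a method can still change its estimate of that coordinate by recombining old queries. We first show that such planned changes do not help in the scalar problem.

Let $f(x)=\min(x^2,c_*^2)$. Choose $\beta\in(0,c_*^2)$ so that $\int_0^{c_*}(\beta-z^2)e^{-pz^2/2}\,dz=0$. Define an even function $\psi$ by $\psi(0)=0$ and
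$$\psi'(y)=2e^{py^2/2}\int_0^y(\beta-z^2)e^{-pz^2/2}\,dz\qquad(0\le y\le c_*),$$
and extend it by the constant $K=\psi(c_*)>0$. Then $\psi$ is nondecreasing in $|y|$, and its derivative is Lipschitz.

Inside $(-c_*,c_*)$, we have $\mathcal L\psi=\beta-x^2$. Dynkin's formula and $m(c_*)=1$ give
$$K=(\beta-1)\ell_*. \tag{10}$$
Moreover, $\mathcal L\psi+f\ge\beta$ almost everywhere. By Itô's formula, the function $H^*=K-\psi$ satisfies
$$H^*(x)\ge\Delta(\beta'-f(x))+\mathbb EH^*(\mu x+\sigma\xi), \tag{11}$$
where $\beta'=\beta-\sup_{x,\,\tau\le\Delta}\big(\mathbb E_xf(X_\tau)-f(x)\big)$. Here $\beta'\le\beta$, and $\beta'\to\beta$ as $\Delta\to0$.

**Lemma A.2.** *For any real sequence $\pi=(\pi_1,\dots,\pi_m)$, define $H_{m+1}=0$ and*
$$H_l(x;\pi)=\max\big\{0,\ \Delta(\beta'-f(x-\pi_l))+\mathbb EH_{l+1}(\mu x+\sigma\xi;\pi)\big\}.$$
*Then $0\le H_l\le K$.*

*Proof.* For a Borel set $E$ of finite measure, let $E^*$ be the centered interval of the same length. We prove by backward induction that $\int_EH_l\le\int_{E^*}H^*$ for every such $E$. Since $H^*\ge0$, we may assume that $H_l>0$ on $E$.

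Since $f$ is nondecreasing in $|x|$, we have $\int_E(\beta'-f(x-\pi_l))\,dx\le\int_{E^*}(\beta'-f)$. Riesz's inequality [11, Theorem 3.7] states that, for nonnegative functions vanishing at infinity, $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when each function is replaced by its symmetric decreasing rearrangement. The induction hypothesis makes $H_{l+1}$ integrable. Denoting its rearrangement by $H_{l+1}^\sharp$, we get
$$\int_E\mathbb EH_{l+1}(\mu x+\sigma\xi)\,dx\le\int_{E^*}\mathbb EH^\sharp_{l+1}(\mu x+\sigma\xi)\,dx\le\int_{E^*}\mathbb EH^*(\mu x+\sigma\xi)\,dx.$$
For the second inequality, note that the middle term integrates $H^\sharp_{l+1}$ against a symmetric decreasing function. That function is a mixture of indicators of centered intervals, and the induction hypothesis applies to each of them.

Adding the two bounds and using (11) completes the induction. Finally, $H_l$ is continuous and $H^*\le K$, so taking $E$ to be a short interval gives $H_l\le K$. ∎

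We now prove Lemma 4.1. By (10), we can choose $\Delta\le1$ and $\eta_1>0$, depending only on $r$ and $\delta$, such that
$$\frac{\beta'-1-\eta_1}{K+\Delta\beta}\ge\frac{1-\delta}{\ell_*}. \tag{12}$$
Let $\Lambda=|\log(D(s'')/D(s'))|$. Choose checkpoints $z_0<\dots<z_m$ in $(s',s'')$ with $D(z_l)=D(z_0)e^{pl\Delta}$ and $m\Delta\ge\Lambda/|p|-1$. The number $\eta$ will be small in terms of these constants. We call an event *negligible* if its probability is $e^{-\Omega(n)}$.

*Step 1: fixing the coefficients.* We may set $\alpha_j=0$ for $j>t_1$, so that $|\alpha|^2\le R$. This ball has an $\eta$-net of size $e^{O(T)}=e^{o(n)}$. By (F1), moving $\alpha$ to the net preserves $s^\alpha_{t_0}<z_0$ and $s^\alpha_{t_1}>z_m$. It also preserves the distance hypothesis, with $O(\eta)$ in place of $\eta$. It therefore suffices to treat one deterministic $\alpha$ outside a negligible event.

*Step 2: passing to the checkpoints.* Using independent bridges, extend the points $h_t^\alpha$ to an $n$-dimensional Brownian motion with $B(s^\alpha_t)=h^\alpha_t$. Define $t(l)\in(t_0,t_1]$ by $s^\alpha_{t(l)-1}<z_l\le s^\alpha_{t(l)}$. Let $\mathcal G_l$ be generated by $\mathcal F_{t(l)-1}$ and by $B$ on $[0,z_l]$. Then $V^l:=V_{t(l)}$ is $\mathcal G_l$-measurable, and the increments of $B$ after $z_l$ are independent of $\mathcal G_l$.

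Since $\dim V^l=o(n)$, Gaussian concentration gives, outside a negligible event,
$$\mathrm{dist}(h^\alpha_{t(l)},V^l)^2\ge\mathrm{dist}(B(z_l),V^l)^2+(s^\alpha_{t(l)}-z_l)-\eta.$$
The slope of $D$ is $p<1$, so the hypothesis implies
$$\mathrm{dist}(B(z_l),V^l)^2\le D(z_l)+O(\eta).$$

*Step 3: replacing spans by plans.* Let $w^l\in V^l$ be the point nearest to $B(z_l)$, and expand it in $u_1,\dots,u_{t(l)}$. For $k\le l$, let $w^{k,l}\in V^k$ be the partial sum through round $t(k)$.

Let $Q$ clip each coordinate to $[-M_0,M_0]$ and then round it down to a multiple of $\eta$. Choose the constant $M_0$ so large that, outside a negligible event, clipping moves each $B(z_l)$ by at most $\eta$ in norm. Put
$$Z_l=B(z_l)/\sqrt{D(z_l)},\qquad \pi^{k,l}=Q(w^{k,l})/\sqrt{D(z_l)}.$$
Clipping is a contraction, so for small $\eta$,
$$\|Z_l-\pi^{l,l}\|^2\le1+\eta_1. \tag{13}$$
Call $\pi_i^k=(\pi_i^{k,l})_{l\ge k}$ the *plan* of coordinate $i$ at checkpoint $k$. Let $I_{k,i}$ indicate that $\pi_i^{k,l}\ne\pi_i^{k-1,l}$ for some $l\ge k$. If $I_{k,i}=1$, then coordinate $i$ lies in the support of a query made in the rounds $(t(k-1),t(k)]$. Hence the cost is at least $\frac1n\sum_{k=1}^m\sum_iI_{k,i}$.

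The plans depend on the future, but only through few possibilities. The map $Q$ is constant on each face of an arrangement of $O(n)$ hyperplanes. In a space of dimension at most $T$, such an arrangement has at most $(O(n/T))^T=e^{o(n)}$ faces [13]. List the finite set $Q(V^k)$ in lexicographic order, which is a $\mathcal G_k$-measurable operation. There are $e^{o(n)}$ ways to specify the positions of all the vectors $Q(w^{k,l})$ in these lists, because $m$ is constant. Each fixed specification yields plans $\pi^k$ that are $\mathcal G_k$-measurable, where positions beyond the end of a list select its first element. By a union bound, any concentration estimate that fails with negligible probability for such plans also holds for the actual plans.

*Step 4: counting the changes.* Fix a specification. Put
$$Y_{l,i}=H_l(Z_{l,i};\pi_i^{l-1}),\qquad \bar Y_{l,i}=\mathbb E_\xi H_l(\mu Z_{l-1,i}+\sigma\xi;\pi_i^{l-1}),$$
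so that $\bar Y_{m+1,i}=0$. By Lemma A.2, all these numbers lie in $[0,K]$. For $1\le l\le m$,
$$\Delta\big(\beta'-f(Z_{l,i}-\pi_i^{l,l})\big)+\bar Y_{l+1,i}\le Y_{l,i}+(K+\Delta\beta)I_{l,i}. \tag{14}$$
If $I_{l,i}=0$, this follows from the definition of $H_l$. Otherwise it holds because the left side is at most $K+\Delta\beta$.

Given $\mathcal G_{l-1}$, the variables $Y_{l,i}$ are independent over $i$, with means $\bar Y_{l,i}$. By Hoeffding's inequality, $\frac1n\sum_{l=1}^m\sum_i(Y_{l,i}-\bar Y_{l,i})\le1$ outside a negligible event. Sum (14) over $l$, average over $i$, and use (13) together with $f(x)\le x^2$. This gives
$$m\Delta(\beta'-1-\eta_1)\le(K+\Delta\beta)\cdot\mathrm{cost}+K+1.$$
The lemma follows from (7) and (12). ∎

### A.4 Proof of the Lower Bounds

Append the output as a last query. This adds one round and at most one pass, and it places the output in $V_T$.

*Proof of Theorem 4.3(b).* By the semicircle law, $\|x^*\|^2\to1/(\theta^2-1)=r/(1-r)$. Since $s_t=r(1+\|P_tx^*\|^2)$,
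$$D(s_t)=r-(1-r)\|P_tx^*\|^2=r\,\frac{\|P_t^\perp x^*\|^2}{\|x^*\|^2}+o_P(1). \tag{15}$$
We have $s_0=D(s_0)=r$, while success forces $D(s_T)\le\varepsilon r+o_P(1)$. Apply Lemma 4.1 with $\alpha=\sqrt r\,a$, $s'=r$, $D(s'')=2\varepsilon r$ and $R=1+r/(1-r)$. Its distance hypothesis is supplied by (5). ∎

*Proof of Theorem 4.2(b).* All the statements below hold outside an event of probability $o(1)$. By Lemma A.1 and (2), success forces $s_T\ge c_1$ for some constant $c_1>0$.

Let $\hat s=(T/n)^{1-\delta}$, so that $|e|^2=o_P(\hat s)$. By (6), we have $s_t\le C_0\max(s_{t-1},\hat s)$ with $C_0=9\theta^2$. By (5), we have $\mathrm{dist}(h_t,V_t)^2\le(p+o_P(1))s_t$ whenever $s_t\ge\hat s$.

Fix a large $\Lambda$. Let $t_0$ be the first round with $s_t\ge\hat s$, and let $t_{k+1}$ be the first round with $s_t\ge e^\Lambda s_{t_k}$. Then $s_{t_0}\le C_0\hat s$ and $s_{t_{k+1}}\le C_0e^\Lambda s_{t_k}$. On success, the number of completed windows $(t_k,t_{k+1}]$ is therefore at least
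$$\frac{(1-\delta)\log(n/T)}{\Lambda+\log C_0}-O(1).$$

Apply Lemma 4.1 to $\alpha=\sqrt{r/s_{t_k}}\,a$, with $s'=1$, $s''=e^\Lambda$ and $R=C_0e^\Lambda$. The lemma is uniform in $\alpha$, so one event covers all the windows. Each window costs at least $(1-\delta)\Lambda/\rho(r)-C$, where $C$ does not depend on $\Lambda$. For large $\Lambda$, the total is at least $(1-3\delta)\log(n/T)/\rho(r)$. Rescaling $\delta$ finishes the proof. ∎

### A.5 Proof of the Upper Bounds

Take $c,\Delta,J$ from Lemma 2.1, and number the rounds globally. By (3), $y_t=g_t$ in (S), while $y_t=g_t+\theta a_tP_t^\perp v$ in (E).

**Lemma A.3.** *Fix $M$ and $\nu\in(0,1/2]$, and let $T=O(\log n)$. With probability $1-o(1)$, the following holds for every stage. Suppose that the stage occupies rounds $k+1,\dots,k+M$, and that $\|y_{k+j}-g_{k+j}\|\le n^{-\nu}$ for $0\le j<M$. Then its cost is within $o(1)$ of the expected number of scalar updates. Moreover, for $1\le t\le M$,*
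$$\|u_{k+t}-\omega_tq_{k+t}\|=o(1),\qquad a_{k+t}=\omega_ta_k+O\big(n^{-\nu/9}\sqrt{s_k}+|e|\big).$$

*Proof.* Let $\bar u_t$ be the vectors obtained by feeding $g_k,g_{k+1},\dots$ to the selection rule in place of $y_k,y_{k+1},\dots$, with the same phases and bridge noise. Their coordinates are independent copies of $(U_t)$. They are also independent of $q_1,\dots,q_k$ and $g_0,\dots,g_{k-1}$. The coordinates of $g_{k+j}$ correspond to the scalar increments $\xi_j$ defined by
$$B(\bar s_t)=\sqrt r\sum_{j\le t}\omega_j\xi_j.$$

By Lemma 2.1(1) and Chebyshev's inequality, the following hold with error at most $n^{-1/4}$:

- $\langle\bar u_t,\bar u_j\rangle=\omega_t^2\mathbf 1\{t=j\}$.
- $\langle\bar u_t,g_{k+j}\rangle=\mathbb EU_t\xi_j$.
- $\bar u_t$ is orthogonal to each of $q_1,\dots,q_k,g_0,\dots,g_{k-1}$.

The same accuracy holds for the fraction of updated coordinates and for the other empirical averages used below. In total there are $O(\log^2n)$ such estimates, and each fails with probability $O(n^{-1/2})$.

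In a single coordinate with a given phase, the rule is linear in its Gaussian inputs on each cell of a fixed finite hyperplane arrangement. Passing from $g$ to $y$ moves the input by more than $n^{-\nu/2}$ in a fraction $O(n^{-\nu})$ of the coordinates. A fraction $O(n^{-\nu/2})$ of the inputs lies within $n^{-\nu/2}$ of a hyperplane. All other coordinates keep their update pattern, which proves the claim about the cost.

The empirical fourth moments of the Gaussian inputs are bounded. So Cauchy–Schwarz on the exceptional coordinates gives $\|u_{k+t}-\bar u_t\|=O(n^{-\nu/8})$. Consequently $\|q_{k+t}-\bar u_t/\omega_t\|=O(n^{-\nu/8})$, and (4) becomes
$$a_{k+t}=\sqrt r\sum_{j=0}^{t-1}\Big(\frac{\mathbb EU_t\xi_j}{\omega_t}+O(n^{-\nu/8})\Big)a_{k+j}+O\big(n^{-\nu/9}\sqrt{s_k}+|e|\big).$$
By items 1 and 2 of Lemma 2.1,
$$\sqrt r\sum_{j<t}\omega_j\,\mathbb EU_t\xi_j=\mathbb EU_tB(\bar s_{t-1})=\omega_t^2.$$
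Induction on $t$ now gives the formula for $a_{k+t}$. ∎

*Proof of Theorem 4.3(a).* Here $k=0$ and $a_0=1$. By Lemma A.3, $a_t=\omega_t+o_P(1)$. Hence $\|x_M-P_Mx^*\|=o_P(1)$ and $s_M=\bar s_M+o_P(1)$.

Since $p<0$, we have $D(\bar s_M)\le D(z_M)=re^{pM\Delta}$. By (15), the relative squared error is at most $e^{pM\Delta}+o_P(1)$. Take the least $M$ with $e^{pM\Delta}<\varepsilon$, and bound the cost by Lemma 2.1(3). ∎

*Proof of Theorem 4.2(a).* By Lemma 2.1(4), $\log\omega_M^2\ge pM\Delta-O(1)$. Using Lemma 2.1(3), fix $M$ so large that $\omega_M\ge2$ and the expected number of scalar updates is less than $(1+2\delta)\log\omega_M^2/\rho(r)$. Let $\nu<1/6$. We have $|e|=O_P(\sqrt{\log n/n})$.

Consider the first $k_0=\lceil\sqrt{\log n}\rceil$ rounds. In these rounds,
$$a_{t+1}=\frac{\theta a_t\|P_t^\perp v\|^2+\langle g_t,P_t^\perp v\rangle}{\|P_t^\perp y_t\|}.$$
By (6), with probability $1-o(1)$, all their overlaps are at most $n^{-1/2+o(1)}$. Both norms in the display are then $1+O(n^{-1/3})$, again with probability $1-o(1)$. The variables $\chi_{t+1}=\sqrt n\,\langle g_t,P_t^\perp v\rangle/\|P_t^\perp v\|$ are independent standard Gaussians. Solving the recursion gives
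$$\theta^{-t}\sqrt n\,a_t=\sum_{j=1}^t\theta^{-j}\chi_j+O(n^{-1/4})\qquad(t\le k_0).$$
The series converges absolutely, and its sum is a nondegenerate Gaussian. Thus, with probability $1-o(1)$, we have $|a_{k_0}|=n^{-1/2+o(1)}$, and the index $k=k_0$ satisfies
$$\sqrt{s_k}\le|a_k|\log n,\qquad |e|\le|a_k|/\log n. \tag{16}$$

Now suppose that a stage starts after round $k$, with (16) and with $|a_k|\le n^{-2\nu}$. By (6), its overlaps are $O(n^{-2\nu}\log n)$, so Lemma A.3 applies. It gives
$$a_{k+t}=\big(\omega_t+O(1/\log n)\big)a_k.$$
Since $\omega_M\ge2$, condition (16) holds again at $k+M$. By induction, after $i$ stages the overlap has magnitude $n^{-1/2+o(1)}\omega_M^i$. This stays below $n^{-2\nu}$ for the prescribed number of stages, and it ends at $n^{-3\nu+o(1)}$.

By Lemma A.1, the last vector $q$ satisfies $|\langle q,v_1\rangle|\ge n^{-3\nu-o(1)}$. By (2), $O_\theta(\nu\log n)$ power iterations then succeed. The total cost is at most
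$$k_0+(1+2\delta)\frac{\log n}{\rho(r)}+O_\theta(\nu\log n).$$
Take $\nu$ small and rescale $\delta$. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.1.1

Put $\ell_0=\rho_0(r)/|p|$. The equation defining $\rho_0$ is equivalent to $\int_0^{\ell_0}\sigma(\tau)^2\,d\tau=\ell_0$. The function $\sigma(\tau)^2$ is strictly increasing.

*Scheduled upper bound.* Update coordinate $i$ in round 1 and in every round $t\equiv j_i\pmod J$. Choose $J\Delta$ slightly below $\ell_0$, and choose $\Delta$ small. Then
$$\mathbb EX_t^2\le\frac1J\sum_{j=1}^J\sigma(j\Delta)^2\le1,\qquad \omega_t^2\ge\frac{\sigma^2D_{t-1}}J.$$
The reflection argument is unchanged, and each coordinate is updated at most $t/J+2$ times in $t$ rounds. So Lemma 2.1 holds with $\rho_0$ in place of $\rho$, and Appendix A.5 applies.

*Scheduled lower bound.* By Appendix A.4, it suffices to prove Lemma 4.1 with $\rho_0$. Condition on the schedule, and keep Steps 1–3 of its proof, with $\Delta$ and $\eta_1$ to be chosen below.

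For coordinate $i$ and checkpoint $l$, let $k=k(l,i)$ be the last index in $\{1,\dots,l\}$ such that $i$ is scheduled in $(t(k-1),t(k)]$. Put $k=0$ if there is none. Then $\pi_i^{l,l}=\pi_i^{k,l}$.

For a fixed specification, given $\mathcal G_k$, the error $Z_{l,i}-\pi_i^{k,l}$ is Gaussian with variance $\sigma((l-k)\Delta)^2$. Truncate its square at a large constant. The truncated expectation is smallest when the mean is zero, so it is at least this variance minus $\eta_1$. Apply Hoeffding's inequality to each group of coordinates with the same $k$. Together with (13), this gives, outside a negligible event,
$$\frac1n\sum_i\sigma\big((l-k(l,i))\Delta\big)^2\le1+3\eta_1.$$

Let $\beta_0=\sigma(\ell_0)^2>1$, and let
$$K_0=\int_0^\infty\big(\beta_0-\sigma(\tau)^2\big)_+\,d\tau=(\beta_0-1)\ell_0.$$
Over a run of checkpoints on which $k(l,i)$ is constant, the terms $\Delta\big(\beta_0-\sigma((l-k)\Delta)^2\big)$ sum to at most $K_0+\Delta\beta_0$. Therefore
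$$m\Delta(\beta_0-1-3\eta_1)\le(K_0+\Delta\beta_0)(\mathrm{cost}+1).$$
Taking $\Delta$ and $\eta_1$ small in terms of $r$ and $\delta$ proves the claim.

*Full products.* The classical Chebyshev bounds for Lanczos and CG [6], applied to the interval $[-2-o(1),2+o(1)]$, give the upper bounds. For the lower bounds, stop the method when it reaches the stated cost, so that $T=O(\log n)$, and append its output as a query.

In (E), iterating (6) gives $\sqrt{s_T}\le(\theta+o_P(1))^T\,T|e|$. Success therefore requires $T\ge(1-o(1))\log n/\log\theta^2$. In (S), where $T$ is constant, (6) gives $\|P_Tx^*\|^2\le r+\dots+r^T+o_P(1)$. The relative squared error is therefore at least $r^T-o_P(1)$. ∎

*Proof of Corollary 5.1.1.* By (1), $\Phi(x)=\mathbb Ee^{xY}$ for a random variable $Y\in[0,1]$ with mean $1/3$ and essential supremum 1. Thus $\Phi^{-1}(r)\sim3(r-1)$ as $r\to1$, and $\Phi^{-1}(r)\sim\log r$ as $r\to\infty$. The nonzero root of $z=r(1-e^{-z})$ is asymptotic to $2(r-1)$ and to $r$ in the same two limits.

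By convexity, $\Phi(x)\le(2+e^x)/3$, so $\rho(r)\ge2r\log(3r-2)$ for $r>1$. Let $F(r)=r\log(3r-2)-3\log r$, which vanishes at $r=1$. The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives
$$F'(r)\ge\frac{3(r-1)^2(9r-2)}{r(3r-1)(3r-2)}>0\qquad(r>1).$$
Hence $\rho(r)>6\log r$ for every $r>1$. ∎
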